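\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hon}{\mathrm{hon}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\begin{document}

\title{Log-Star Hidden Bits and Simultaneous Moves are Universal for Timeable Multiplayer Games of Perfect Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Game description languages are proved universal for imperfect-information games by storing the current node of the game tree in a hidden part of the position. We determine how much hidden state is needed if players may instead send simultaneous private messages. Every finite timeable game of perfect recall, with $n$ nodes, a fixed number $k\ge2$ of players and payoffs in $[-1,1]$, can be played by rules that keep only $O(\log^*n)$ hidden bits between rounds and have payoffs in $[-3,3]$. The players remember the state on behalf of the rules, and are free to lie about it. They learn nothing beyond their information sets and independent random bits, and the Nash equilibrium outcomes are exactly those of the original game. For two players and bounded payoffs, we prove that descriptions that are faithful in our sense require $\Omega(\log^*n)$ bits. If unobserved side payments of size $(\log^*n)^{O(\log^*n)}$ are allowed, a single hidden bit suffices.
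\end{abstract}

\section{Introduction}

Research in General Game Playing (GGP) relies on game description languages, in which the rules of a previously unseen game can be handed to an agent \cite{Genesereth}. Such a language is called \emph{universal} if it can express every finite extensive-form game. Thielscher proved this for the imperfect-information extension of the Stanford language (S-GDL) \cite{GDLII,Thielscher}. Soemers et al.\ \cite{Soemers} proved it for the language of Ludii (L-GDL) \cite{Piette}, and Miernik et al.\ \cite{Miernik} for Regular Games.

These proofs take for granted that a game must know its own state. For a tree with $n$ nodes, the Ludii construction places a neutral marker on one of $n$ sites that no player can see, and the rules consult this marker at every move. Binary encoding reduces this to about $\log_2n$ bits, and a description that reproduces the tree exactly cannot in general do better. This leaves open a more basic question. \emph{How much hidden state does a language need in order to pose every strategic problem of imperfect information?}

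In this paper we show that almost none is needed. We consider finite timeable games of perfect recall with $k\ge2$ players and payoffs in $[-1,1]$. We allow descriptions in which all players send private messages simultaneously, as they do in S-GDL. A description is \emph{faithful} if honest play is the original game up to private dice, lying neither helps a lone liar nor harms an honest player, and the Nash equilibrium outcomes are unchanged. Write $\log^*n$ for the number of times $\log_2$ must be applied to $n$ to reach a value of at most $1$. We prove the following.
\begin{enumerate}
\item Every such game has a faithful description that keeps $O((k+\log^*n)\log k)$ hidden bits between rounds, and has only terminal payoffs, all in $[-3,3]$ (Theorem~\ref{Thm:Main}). For example, 46 bits suffice for every such two-player game with at most $2^{2^{500}}$ nodes.
\item With unobserved side payments of size $L^{O(L)}$, where $L=O(k+\log^*n)$, one hidden bit suffices (Theorem~\ref{Thm:OneBit}). Every such game is therefore equivalent to a finite-horizon partially observable stochastic game with two states per round.
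\item There are two-player zero-sum games for which every faithful description, with $h$ hidden bits and payments bounded by $B\ge1$, satisfies $B^2(h+1)=\Omega(\log^*n)$ (Theorem~\ref{Thm:Lower}). Hence $\Theta(\log^*n)$ is the exact order for two players and bounded payoffs.
\end{enumerate}

The idea is that the rules show player 1 her hand, show player 2 a random key, and remember only a short fingerprint of the hand under that key. Player 2 could now frame player 1 by misreporting the key. The key is therefore fingerprinted in turn, under an exponentially shorter key shown to player 1, and so on.

Entrusting a machine's memory to untrusted parties is an old idea \cite{Blum}. The closest work is by Feige and Shamir \cite{FeigeShamir}, whose finite-state verifier recognises languages by storing its tape with two provers under a chain of signatures. Gensbittel, P\k{e}ski and Renault \cite{GPR} use a chain of signals, dealt alternately to two opponents, to enforce arbitrarily long truthful reports in a zero-sum game with two states. Both constructions give the players \emph{correlated} data. In a general-sum game, correlation creates new equilibria \cite{Aumann}, and so changes the game being described. Our additional signals are independent, as in the ``private private'' information of He, Sandomirskiy and Tamuz \cite{He}, and this requirement drives our lower bound. We also borrow the recursive shortening of keys from interactive authentication \cite{GemmellNaor,NSS}, and the entropy-increment method from Tao's proof of the regularity lemma \cite{Tao}.

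Section~\ref{Sec:Background} defines games and faithful descriptions. Section~\ref{Sec:Construction} gives the constructions, and Section~\ref{Sec:Equivalence} proves them correct. Section~\ref{Sec:Optimality} proves the lower bound. Section~\ref{Sec:Discussion} discusses the scope of the results, and Section~\ref{Sec:Conclusion} concludes.

\section{Background}\label{Sec:Background}

\subsection{Extensive-Form Games}

We use the notation of \cite{Soemers}. A game $\G$ is played on a finite tree with $n\ge2$ nodes by players $1,\dots,k$ and nature. At an inner node $s$, the mover $\iota(s)$ selects a branch. The branches of a player are labelled by actions, and those of nature have positive probabilities. A leaf $s$ has a payoff vector $\mathcal U(s)$.

Every player $p$ has a partition of \emph{all} inner nodes into information sets, and $\mathcal I(p,s)$ denotes the set containing $s$. We call
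\[
x(s)=(\mathcal I(1,s),\dots,\mathcal I(k,s))
\]
the \emph{profile} of $s$. A player who is not the mover has the single legal action ``pass''.

\subsection{Referees}

To measure hidden state independently of syntax, we work with the machine that a description defines.

\begin{definition}
A \emph{referee} $\R$ has a finite set of hidden states, one of which is initial, and runs for a bounded number of rounds. In round $t$, all players simultaneously choose messages, player $p$ from a finite set $M_p^t$. As a random function of $t$, the hidden state and the messages, the referee then makes a side payment to each player, and does one of the following:
\begin{itemize}
\item it ends the game with a result and terminal payoffs; or
\item it moves to a new hidden state and gives each player a private observation from a finite set.
\end{itemize}
The \emph{memory} $h$ is $\log_2$ of the number of hidden states. The \emph{stakes} $B\ge1$ bound the absolute value of what a player is paid in any one round.
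\end{definition}

A player sees only the round number, her own messages and her own observations, and she remembers them. The referee cannot read past messages, observations or payments. A strategy determines a player's message from what she has seen and a private random seed, and seeds are independent. We write $u_p(\sigma)$ for the expected total paid to $p$ when the players use the strategies $\sigma=(\sigma_1,\dots,\sigma_k)$.

\subsection{Faithful Descriptions}

In a referee \emph{for} $\G$, every result is a leaf of $\G$ or ``abort''. The observation of $p$ after round $t$ consists of one of her information sets at depth $t$ and an additional value, her \emph{dice}. Before round 1 she is shown the root, without dice. For each observation, and each action legal at its information set, one message is designated as the \emph{honest} way to play that action. Different actions have different honest messages. Any other message is a \emph{lie}.

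A strategy is honest if it never lies. For any strategy $\sigma_p$, let $\sigma_p^{\hon}$ follow $\sigma_p$ until $\sigma_p$ would first lie, and from then on honestly play the first legal action.

\begin{definition}\label{Def:Faithful}
A referee for $\G$ is \emph{faithful} if it satisfies the following criteria.
\begin{enumerate}
\item\label{C:Same} \emph{Honest play is $\G$.} As long as nobody has lied:
\begin{enumerate}
\item given all observations and messages so far, the next profile or final leaf has the same distribution as in $\G$ after the same profiles and actions;
\item the players' new dice are independent of each other, of the new profile, and of all earlier observations and messages, and their distributions depend only on the player and the round;
\item a leaf $s$ gives the terminal payoffs $\mathcal U(s)$.
\end{enumerate}
Under honest strategies, the side payments of a round have mean zero given the profile at its start.
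\item\label{C:Safe} \emph{Lying is futile.} For all $\sigma$ and $p$, we have $u_p(\sigma)\ge u_p(\sigma^{\hon})$ if $\sigma_p$ is honest, and $u_p(\sigma)\le u_p(\sigma^{\hon})$ if all other strategies are honest.
\item\label{C:Nash} \emph{Equilibria are preserved.} In every Nash equilibrium of $\R$, lies have probability zero. The Nash equilibria of $\R$ and of $\G$ induce the same set of distributions over leaves.
\end{enumerate}
\end{definition}

Under criterion~\ref{C:Same}, a player could have rolled her dice herself. An honest strategy is thus a mixed strategy of $\G$, and every mixed strategy of $\G$ can be played honestly. Honest strategies give the same distribution over leaves, and the same expected payoffs, in $\R$ as in $\G$. Criterion~\ref{C:Safe} is a simulation condition of the kind used in cryptography; compare \cite{HPS}.

\section{From Extensive-Form Games to Small Referees}\label{Sec:Construction}

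We make two assumptions about $\G$.

\begin{assumption}\label{A:Scale}
There are $k\ge2$ players, and all payoffs lie in $[-1,1]$.
\end{assumption}

The bound on payoffs only fixes a scale.

\begin{assumption}\label{A:Recall}
Whenever $\mathcal I(p,s)=\mathcal I(p,s')$:
\begin{enumerate}
\item $s$ and $s'$ have the same depth;
\item if $p$ moves at $s$, then $p$ moves at $s'$, with the same actions;
\item unless $s$ is the root, the parents of $s$ and $s'$ lie in the same information set of $p$, and if $p$ moves there, then the same action leads to $s$ and to $s'$.
\end{enumerate}
\end{assumption}

This says that players count the rounds, know their legal actions, and remember what they have seen and done. Every timeable game of perfect recall \cite{JSC} takes this form after padding with trivial chance nodes, which increases its size at most quadratically \cite{Kovarik}. We let $n$ count the nodes after padding.

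\subsection{Defining the Fingerprints}

We use standard polynomial fingerprints \cite{AGHP}. Let $c=\lceil\log_2(16k^2)\rceil$, so that $c\ge6$. For strings of length $\ell$, let $\mathbb F$ be the field with $2^{\lceil\log_2\ell\rceil+c}$ elements, written as bit vectors in a fixed basis. Read a string $y$ as a polynomial of degree less than $\ell$ with coefficients in $\{0,1\}$. A \emph{key} is a uniformly random pair $\kappa=(a,r)\in\mathbb F^2$. The fingerprint $f_\kappa(y)$ consists of the first $c$ bits of $r\cdot y(a)$. Let $\phi_\kappa(y)$ be $+1$ if the first of these bits is $0$, and $-1$ otherwise.

For distinct strings $y,\hat y$ of length $\ell$, we have $y(a)=\hat y(a)$ with probability at most $\ell/|\mathbb F|\le2^{-c}$. For any other $a$, the element $r\cdot(y(a)-\hat y(a))$ is uniform. Therefore
\begin{align}
\Pr[f_\kappa(y)=f_\kappa(\hat y)]&\le2^{1-c}\le\frac1{8k^2},\label{Eq:Collide}\\
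0\le\E[\phi_\kappa(y)\phi_\kappa(\hat y)]&\le2^{-c}.\label{Eq:Bias}
\end{align}

\subsection{Defining the Observations and Hidden State}\label{Sub:Store}

To \emph{store} a profile $x=(x_1,\dots,x_k)$, encode each information set with $\lceil\log_2n\rceil$ bits and form the \emph{items}
\[
y_j=\begin{cases}
x_1&j=1,\\
(x_j,\kappa_{j-1})&2\le j\le k,\\
\kappa_{j-1}&k<j\le L.
\end{cases}
\]
Here $\kappa_j$ is a fresh independent key for strings of the length $\ell_j$ of $y_j$, and $L$ is the first index greater than $k$ with $\ell_L\le8c$.

Item $j$ is shown only to its \emph{holder}, the player congruent to $j$ modulo $k$. Each player thus sees her own information set, and her dice are the keys in her items. Since $k\ge2$, the holder of $y_j$ never sees $\kappa_j$. The hidden state is
\begin{equation}\label{Eq:State}
\bigl(\kappa_L,\ f_{\kappa_1}(y_1),\dots,f_{\kappa_L}(y_L)\bigr).
\end{equation}

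We now bound $L$, allowing one extra bit per key for later use. A key for length $\ell$ then has at most $2\log_2\ell+2c+3$ bits, which is at most $2\ell/3$ when $\ell\ge8c$. By induction, $\ell_j\le\Lambda:=\max(3\lceil\log_2n\rceil,8c)$ for $j\le k$. For $j>k$ we have $\ell_j\le\max(4\log_2\ell_{j-1},8c)$. Starting from $\Lambda$, the map $\ell\mapsto4\log_2\ell$ reaches a value of at most $48\le8c$ in $\log^*\Lambda+O(1)$ steps. Hence
\begin{equation}\label{Eq:L}
3\le L=O(k+\log^*n),
\end{equation}
and the state \eqref{Eq:State} has $cL+O(c)$ bits.

\subsection{Defining the Play Rules}\label{Sub:Play}

In round 1, a message is an action legal at the root, and the \emph{claimed profile} $\hat x$ is the profile of the root.

In round $t\ge2$, a message of player $p$ contains a claimed value $\hat y_j$ for each of her items. The first part of $\hat y_p$ must encode one of her information sets $\hat x_p$ at depth $t-1$. The message also contains an action legal at $\hat x_p$. It is honest if all its claimed values are true. The claimed profile is $\hat x=(\hat x_1,\dots,\hat x_k)$.

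Let $\rho(s)$ be the product of nature's probabilities on the path to $s$. Unless a player is blamed as described below, the referee proceeds as follows.
\begin{enumerate}
\item If no inner node has profile $\hat x$, it aborts with terminal payoffs $0$.
\item Otherwise, it draws a node $s$ with $x(s)=\hat x$, with probability proportional to $\rho(s)$.
\item It moves to a child $s'$ of $s$, according to the mover's action or nature's probabilities.
\item If $s'$ is a leaf, it ends the game with result $s'$ and payoffs $\mathcal U(s')$. Otherwise it stores $x(s')$, discarding the previous hidden state.
\end{enumerate}
Anything that the players do not jointly know is thus drawn afresh in every round.

\subsection{Defining the End Rules}\label{Sub:End}

In round $t\ge2$, the referee first performs $L$ checks. Let $\hat\kappa_j$ be the key claimed in $\hat y_{j+1}$ for $j<L$, and let $\hat\kappa_L=\kappa_L$. Check $j$ passes if $f_{\hat\kappa_j}(\hat y_j)$ equals the $j$th stored fingerprint.

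If some check fails, the referee takes the \emph{largest} failing index $j$ and \emph{blames} the holder of item $j$. The game is aborted with payoff $-3$ to that player and $+3$ to every other player. There are no side payments. This completes the referee $\R^*(\G)$.

\subsection{Defining a One-Bit Variant}

The referee $\R^1(\G)$ has the same play rules, but never blames anyone. When storing a profile, it draws additional independent uniform signs $\alpha_1,\dots,\alpha_L$ and $\gamma_1,\dots,\gamma_{L-1}$ in $\{-1,1\}$. The sign $\gamma_j$ is appended to $\kappa_j$ inside the string $y_{j+1}$, and the lengths $\ell_j$ and the index $L$ are adjusted accordingly. Item $j$ is now the pair $(\alpha_j,y_j)$. Reading $y_L$ as an integer in $[0,2^{\ell_L})$, define
\begin{align*}
\chi_j&=\alpha_j\gamma_j\,\phi_{\kappa_j}(y_j)\qquad(j<L),\\
\chi_L&=\alpha_L(1+y_L)/2^{\ell_L}.
\end{align*}
The hidden state is a single sign $b$, drawn with mean $\frac1L\sum_{j=1}^L\chi_j$.

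In the next round, the referee computes $\hat\chi_j$ from the claimed items by the same formulas, and sets
\begin{align*}
F_j&=1-Lb\hat\chi_j\qquad(j<L),\\
F_L&=4^{\ell_L}\bigl(\hat\chi_L^2-2Lb\hat\chi_L+\E[\chi_L^2]\bigr).
\end{align*}
The last expression is a quadratic scoring rule \cite{Brier}. The term $\E[\chi_L^2]$ is a constant, because $L>k$ makes $y_L$ uniform. Let $C_j=(8L)^j$. As side payments, for each $j$, the holder of item $j$ pays $C_jF_j$ and every other player receives $C_jF_j$.

\section{Proof of Equivalence}\label{Sec:Equivalence}

\begin{theorem}\label{Thm:Main}
Under Assumptions~\ref{A:Scale} and~\ref{A:Recall}, $\R^*(\G)$ is a faithful referee for $\G$ with memory $O((k+\log^*n)\log k)$, stakes $3$, and no side payments.
\end{theorem}

\begin{theorem}\label{Thm:OneBit}
Under Assumptions~\ref{A:Scale} and~\ref{A:Recall}, $\R^1(\G)$ is a faithful referee for $\G$, with side payments, that has memory $1$ and stakes $L^{O(L)}$, where $L=O(k+\log^*n)$.
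\end{theorem}

The bounds on memory and stakes follow from \eqref{Eq:L} and $\ell_L\le8c=O(\log k)$. For $k=2$ and $n\le2^{2^{500}}$, the referee $\R^*$ has $c=6$, $\ell_2\le2^{501}$ and $\ell_3\le1014$. Either $L=3$ and the memory is at most $18+24$, or $L=4$, $\ell_4\le32$ and the memory is at most $24+22=46$. If $\G$ is a two-player zero-sum game, then so are both referees.

It remains to prove faithfulness. We begin with two lemmas that apply to both constructions. The first uses the familiar fact that beliefs given everyone's information do not depend on strategies; see, e.g., \cite{Nayyar}.

\begin{lemma}\label{Lem:Honest}
Both referees satisfy criterion~\ref{C:Same}.
\end{lemma}

\begin{proof}
By Assumption~\ref{A:Recall}, the paths to two nodes with the same profile pass through the same profiles, with the same movers and the same actions by players. Given pure strategies in $\G$ are therefore consistent either with all nodes of a profile or with none. Each consistent node $s$ is reached with probability $\rho(s)$. So in $\G$, given all profiles and actions so far, the current node is distributed proportionally to $\rho$ among the nodes with the current profile. This is the distribution used in Subsection~\ref{Sub:Play}, which proves (a).

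Different players' dice consist of different fresh keys and signs, which proves (b). Part (c) holds by construction. The side payments of $\R^1$ have mean zero by Lemma~\ref{Lem:Scores} below, applied with all $\lambda_j=0$.
\end{proof}

\begin{lemma}\label{Lem:Nash}
Suppose that a referee satisfies criteria~\ref{C:Same} and~\ref{C:Safe}, and that lies have probability zero in each of its Nash equilibria. Then it satisfies criterion~\ref{C:Nash}.
\end{lemma}

\begin{proof}
Let $\tau$ be an equilibrium of $\G$, played honestly. For every deviation $\sigma_p$,
\[
u_p(\sigma_p,\tau_{-p})\le u_p(\sigma_p^{\hon},\tau_{-p})\le u_p(\tau),
\]
so $\tau$ is an equilibrium of the referee.

Conversely, let $\sigma$ be an equilibrium of the referee. Since lies have probability zero, $\sigma$ and $\sigma^{\hon}$ induce the same distribution over plays. For every honest $\tau_p$,
\[
u_p(\tau_p,\sigma^{\hon}_{-p})\le u_p(\tau_p,\sigma_{-p})\le u_p(\sigma)=u_p(\sigma^{\hon}),
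\]
so $\sigma^{\hon}$ is an equilibrium of $\G$.
\end{proof}

Lies are impossible in round 1. For $t\ge2$, the \emph{past} of round $t$ means everything determined before the dice for that round are drawn. It includes all players' seeds and the profile being stored. Given the past, each player's message is a function of her own new dice.

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Fix strategies, a round and a past. Let $\lambda$ be the conditional probability that somebody lies in this round. When player $q$ lies, let $J_q$ be the largest index of an item that she misreports. Let $W_q$ be the event that $q$ lies and that $\hat y_{J_q}$ and $y_{J_q}$ have the same fingerprint under the \emph{true} key $\kappa_{J_q}$.

The dice of $q$ determine $J_q$, $y_{J_q}$ and $\hat y_{J_q}$. Given these dice, $\kappa_{J_q}$ is still uniform. By \eqref{Eq:Collide}, the event $W=\bigcup_qW_q$ therefore satisfies
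\begin{equation}\label{Eq:W}
\Pr[W]\le k\cdot\frac{\lambda}{8k^2}=\frac\lambda{8k}.
\end{equation}

Suppose that somebody lies and that $W$ does not occur. Let $J$ be the largest index of any misreported item. Checks above $J$ involve only true items, and pass. Check $J$ uses the true key, and fails. Hence:
\begin{itemize}
\item[$(*)$] Outside $W$, if somebody lies, the holder of the highest misreported item is blamed.
\end{itemize}
If one player's message is replaced by an honest one, the other players' events $W_q$ are unchanged. So $(*)$ remains true for the new messages, with the same $W$.

\emph{Criterion~\ref{C:Safe}.} Couple the plays under $\sigma$ and $\sigma^{\hon}$ so that they coincide until the first lie. Fix a round and a past without lies, and consider the event, of probability $\lambda$, that a lie occurs in this round. Under $\sigma^{\hon}$, this event contributes between $-\lambda$ and $\lambda$ to the expected payoff of $p$. If $p$ is honest, then by $(*)$ and \eqref{Eq:W} its contribution under $\sigma$ is at least
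\[
3(\lambda-\Pr[W])-3\Pr[W]\ge\lambda.
\]
If instead all other players are honest, its contribution is at most $-\lambda$ by the same calculation. Summing over rounds and averaging over pasts proves criterion~\ref{C:Safe}. The same argument, started in any round, also gives:
\begin{itemize}
\item[$(**)$] Given any past without lies, a player who is honest from then on has expected payoff at least $-1$.
\end{itemize}

\emph{Criterion~\ref{C:Nash}.} Suppose that lies have positive probability under $\sigma$, and let $t$ be the first round in which they do. Now let $\lambda>0$ be the unconditional probability of a lie in round $t$. Inequality \eqref{Eq:W} still holds, by averaging over pasts. Let $A_p$ be the event that $p$ holds the highest item misreported in round $t$, and choose $p$ with $\Pr[A_p]\ge\lambda/k$.

Let $p$ deviate as follows. Whenever $\sigma_p$ would lie in round $t$, she is instead honest from round $t$ onwards. Otherwise she follows $\sigma_p$. Outside $W$ there are three cases.
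\begin{itemize}
\item If $p$ would not have lied, nothing changes.
\item If she would have lied but $A_p$ does not occur, another player is blamed with or without the deviation.
\item If $A_p$ occurs, she would have received $-3$. After the deviation, either another player is blamed or nobody lies in round $t$. In the latter case the game reaches a leaf or $(**)$ applies. She therefore gains at least $2$ in expectation.
\end{itemize}
On $W$ she loses at most $6$. Her total gain is at least
\[
2\Bigl(\frac\lambda k-\Pr[W]\Bigr)-6\Pr[W]\ge\frac\lambda k>0.
\]
So $\sigma$ is not an equilibrium. Lemmas~\ref{Lem:Honest} and~\ref{Lem:Nash} complete the proof.
\end{proof}

For Theorem~\ref{Thm:OneBit}, we first show that the $L$ checks can share one bit without disturbing each other.

\begin{lemma}\label{Lem:Scores}
In $\R^1(\G)$, fix any strategies, a round $t\ge2$ and any past. Let $\lambda_j$ be the conditional probability that item $j$ is misreported, and let $\lambda_{L+1}=0$. Then $\E[F_j]=e_j+r_j$, where
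\[
e_j\ge\lambda_j/2,\qquad |r_j|\le2L\lambda_{j+1},
\]
and $e_j=0$ whenever $\lambda_j=0$.
\end{lemma}

\begin{proof}
Let $p$ hold item $j$. Put $\tilde\chi_j=\hat\alpha_j\gamma_j\phi_{\kappa_j}(\hat y_j)$ if $j<L$, and $\tilde\chi_L=\hat\chi_L$. Thus $\tilde\chi_j$ depends only on the dice of $p$ and, if $j<L$, on $\kappa_j$ and $\gamma_j$.

We claim that $\E[\chi_i\tilde\chi_j]=0$ for all $i\ne j$. In each case below, flipping one uniform sign that $p$ does not see negates exactly one of the two factors.
\begin{itemize}
\item If $p$ does not hold item $i$, flip $\alpha_i$.
\item If $p$ holds item $i$ and $i<L$, flip $\gamma_i$.
\item If $p$ holds item $i=L$, then $j\le L-2$, so $\gamma_j$ does not occur in $y_L$. Flip $\gamma_j$.
\end{itemize}
Given all dice, $Lb$ has mean $\sum_i\chi_i$. The claim therefore gives
\[
\E[Lb\tilde\chi_j]=\E[\chi_j\tilde\chi_j].
\]

For $j<L$, put $e_j=1-\E[\chi_j\tilde\chi_j]$, and condition on the dice of $p$. The mean of $\chi_j\tilde\chi_j$ is $1$ if item $j$ is reported truly, and $-1$ if only $\alpha_j$ is misreported. By \eqref{Eq:Bias}, it is at most $2^{-c}$ if $\hat y_j\ne y_j$. This proves the assertions about $e_j$. The remainder is $r_j=\E[Lb(\tilde\chi_j-\hat\chi_j)]$, and $\tilde\chi_j=\hat\chi_j$ unless item $j+1$ is misreported.

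For $j=L$, put $r_L=0$ and
\[
e_L=\E[F_L]=4^{\ell_L}\,\E[(\hat\chi_L-\chi_L)^2].
\]
Distinct values of item $L$ give values of $\chi_L$ at least $2^{-\ell_L}$ apart. Hence $e_L\ge\lambda_L$, and $e_L=0$ if $\lambda_L=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:OneBit}]
\emph{Criterion~\ref{C:Safe}.} Fix a round and any past. Since $2LC_j=C_{j+1}/4$, Lemma~\ref{Lem:Scores} gives $\sum_jC_j|r_j|\le\frac14\sum_jC_j\lambda_j$. If $p$ is honest in this round, then $e_j=0$ for each of her items. Her expected side payment is then at least
\begin{equation}\label{Eq:Side}
\sum_jC_je_j-\sum_jC_j|r_j|\ge\frac14\sum_jC_j\lambda_j\ge2\sum_j\lambda_j.
\end{equation}
If instead all other players are honest, it is at most $-2\sum_j\lambda_j$ in the same way.

Couple the plays under $\sigma$ and $\sigma^{\hon}$ until the first lie. Their terminal payoffs differ by at most $2$, and differ only if some lie occurs. Summing the bounds above over all rounds, and averaging over pasts, proves criterion~\ref{C:Safe}.

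\emph{Criterion~\ref{C:Nash}.} Suppose that lies have positive probability under $\sigma$, and let $t$ be the \emph{last} round in which they do. Let $j$ be the largest index of an item that is misreported with positive probability in round $t$. Let $\lambda>0$ be that probability, and let $p$ hold item $j$.

Let $p$ deviate as follows. Whenever $\sigma_p$ would misreport item $j$ in round $t$, she reports it truly, leaves her other claims unchanged, and chooses any legal action. She is then honest in all later rounds. This has four effects.
\begin{itemize}
\item No higher item is misreported in round $t$, so $r_j=0$. The mean of $F_j$ falls from at least $\lambda/2$ to $0$, and she gains at least $C_j\lambda/2$.
\item The only other score affected in round $t$ is $F_{j-1}$, if $j>1$. This costs her at most $2LC_{j-1}\lambda=C_j\lambda/4$.
\item Her expected terminal payoff falls by at most $2\lambda$.
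\item Her later side payments had mean zero, because nobody lied after round $t$. She remains honest in those rounds, so by \eqref{Eq:Side} their mean is now nonnegative.
\end{itemize}
Her gain is at least $(C_j/4-2)\lambda$, which is positive because $C_j\ge24$. So $\sigma$ is not an equilibrium. Lemmas~\ref{Lem:Honest} and~\ref{Lem:Nash} complete the proof.
\end{proof}

\section{Proof of Optimality}\label{Sec:Optimality}

The iterated logarithm is needed even for a very simple game. In $\G_m$, nature draws $X$ uniformly from $\{-1,1\}^m$ and shows it only to player 1. Player 2 then names an index $i$, and the payoffs are $(X_i,-X_i)$. This game satisfies both assumptions, and has $n=1+(m+1)2^m$ nodes.

\begin{theorem}\label{Thm:Lower}
There is an absolute constant $c_0>0$ such that every referee for $\G_m$ that satisfies criteria~\ref{C:Same} and~\ref{C:Safe}, with memory $h$ and stakes $B$, has
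\[
B^2(h+1)\ge c_0\log^*n.
\]
This holds regardless of the sizes of its messages and dice, and of the complexity of its rules.
\end{theorem}

The plan is to find a lie for each player such that the referee cannot tell which of the two has lied. We write $\tv$ for total variation distance and $I$ for mutual information in nats. If $P$ is a function of a random variable $U$, a \emph{resampling of $U$ within $P$} is a fresh draw $U'$ from the conditional distribution of $U$ given $P$.

\begin{lemma}\label{Lem:Regular}
Let $U,V,Z$ be finite random variables, where $U$ and $V$ are independent and $Z$ takes at most $K$ values. Let $0<\varepsilon\le1$. There are functions $P$ of $U$ and $Q$ of $V$, each with at most $N$ values, such that
\[
\log^*N\le2\varepsilon^{-2}\ln K+\log^*(16K/\varepsilon),
\]
and such that resamplings $U'$ within $P$ and $V'$ within $Q$ satisfy
\[
\tv\bigl((U',V,Z),(U,V',Z)\bigr)\le4\varepsilon.
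\]
\end{lemma}

\begin{proof}
We use an entropy increment, as in \cite{Tao}. Let $P_0$ and $Q_0$ be constant. Given $P_r$ and $Q_r$, consider the conditional distribution of $(Z,Q_r)$ given $U=u$. It is a vector with $D$ coordinates, where $D$ is $K$ times the number of values of $Q_r$. Round each coordinate down to a multiple of $\varepsilon/D$, and let $P_{r+1}(u)$ consist of $P_r(u)$ and this rounded vector. Define $Q_{r+1}$ symmetrically, using $(Z,P_r)$.

Suppose that $P_r$ and $Q_r$ each have at most $w$ values, where $w\ge16K/\varepsilon$. Then $P_{r+1}$ and $Q_{r+1}$ each have at most
\[
w(w^2+1)^{w^2}\le2^{w^3}\le2^{2^w}
\]
values. Starting from $w=16K/\varepsilon$, each step therefore increases $\log^*$ of our bound by at most $2$.

The quantity $\Phi_r=I(Z;P_r,Q_r)$ is nondecreasing and lies in $[0,\ln K]$. Hence $\Phi_{r+1}-\Phi_r\le\varepsilon^2$ for some $r\le\varepsilon^{-2}\ln K$. Take $P=P_r$ and $Q=Q_r$, which gives the stated bound on $N$.

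Since $U$ and $V$ are independent, $I(P_{r+1};Q\mid P)=0$. The chain rule gives
\[
I(P_{r+1};Z,Q\mid P)=I(P_{r+1};Z\mid P,Q)\le\varepsilon^2.
\]
By the inequalities of Pinsker and Jensen, the conditional distributions of $(Z,Q)$ given $P_{r+1}$ and given $P$ are at expected distance at most $\varepsilon$. By the rounding, those given $U$ and given $P_{r+1}$ are also at distance at most $\varepsilon$. It follows that
\[
\tv\bigl((U,Q,Z),(U',Q,Z)\bigr)\le2\varepsilon.
\]
Drawing $V'$ from $Q$ cannot increase this distance, so $(U,V',Z)$ is within $2\varepsilon$ of $(U',V',Z)$. By symmetry, so is $(U',V,Z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Lower}]
All strategies below pass honestly in round 1, so that round contributes $0$ to expected payoffs. Let $U$ and $V$ be the resulting observations of players 1 and 2. Let $Z$ be the hidden state, which takes at most $K=2^h$ values. By criterion~\ref{C:Same}, $U$ determines $X$, and $V$ is independent of $U$.

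Suppose that in round 2 the hidden state is $z$, player 1 sends the honest message for observation $u$, and player 2 sends the honest message for observation $v$ and action $i$. Let $g_i(u,v,z)\in[-B,B]$ be the expected payment to player 1 in that round. Criterion~\ref{C:Same} gives
\begin{equation}\label{Eq:HonestPay}
\E[g_i(U,V,Z)\mid X]=X_i.
\end{equation}
All honest strategies give player 1 expected payoff $0$.

Apply Lemma~\ref{Lem:Regular} with $\varepsilon=1/(16B)$. The coordinates of $X$ are independent, and $V$ is independent of $X$, so
\[
\sum_{i=1}^mI(X_i;P,V,Z)\le I(X;P,Z\mid V)\le\ln(KN).
\]
Fix an index $i$ with $I(X_i;P,V,Z)\le\ln(KN)/m$, and put $\psi=g_i(U',V,Z)$. This is a function of $(P,V,Z)$ and independent randomness. Since $\E[X_i]=0$, Pinsker's inequality gives
\begin{equation}\label{Eq:Uncorrelated}
|\E[X_i\psi]|\le B\sqrt{2\ln(KN)/m}.
\end{equation}

Player 2 can resample his observation, and name $i$ as though he had observed $V'$. By criterion~\ref{C:Safe} this does not harm an honest player 1, so $\E[g_i(U,V',Z)]\ge0$. Lemma~\ref{Lem:Regular} then gives
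\begin{equation}\label{Eq:Cheap}
\E[\psi]\ge-2B\cdot4\varepsilon=-\tfrac12.
\end{equation}

Now let player 2 honestly name $i$. Let player 1 be honest when $X_i=1$, and act as though she had observed $U'$ when $X_i=-1$. By \eqref{Eq:HonestPay}--\eqref{Eq:Cheap}, her expected payoff is
\[
\frac12+\frac12\E[(1-X_i)\psi]\ge\frac14-\frac B2\sqrt{\frac{2\ln(KN)}m}.
\]
By criterion~\ref{C:Safe} this is at most $0$, so
\begin{equation}\label{Eq:Final}
m\le8B^2\ln(KN).
\end{equation}
Lemma~\ref{Lem:Regular} gives $\log^*N=O(B^2(h+1))$. Together with \eqref{Eq:Final}, this yields $\log^*m=O(B^2(h+1))$. Finally, $\log^*n\le\log^*m+O(1)$.
\end{proof}

\section{Discussion}\label{Sec:Discussion}

Faithfulness is weaker than the correspondence of game trees used in \cite{Thielscher,Soemers}, because it admits lies and dice. Both are necessary. If the tree of $\G_m$ is reproduced exactly, the position after nature's move must determine the payoff of each index. It must then store $m=(1-o(1))\log_2n$ bits.

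If lies are admitted but dice are not, then $V$ is constant in the proof of Theorem~\ref{Thm:Lower}. We may then take $P=P_1$ in Lemma~\ref{Lem:Regular}, with $N\le(K/\varepsilon+1)^K$. For constant stakes, \eqref{Eq:Final} gives $h\ge(1-o(1))\log_2\log_2n$. Dice that tell the players nothing about the game are thus what makes $\log^*n$ attainable.

For rational probabilities and payoffs, $\R^*(\G)$ can be written out directly in S-GDL with its imperfect-information extension \cite{GDLII}, after rescaling payoffs to goal values. The fluents of a non-terminal state are a round counter and the bits of \eqref{Eq:State}. Messages are moves, the \texttt{random} role supplies the keys and samples, and \texttt{sees} rules deliver the items.

In terms of the L-GDL construction of \cite{Soemers}, the bits of \eqref{Eq:State} replace the hidden copy of the tree that tracks the true state. The players' own copies become displays, which the rules write but never read. Our measure of memory counts neither these displays nor the space used to collect the messages within one round. In $\R^1(\G)$ it also excludes the running total of side payments, which the rules never read.

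The tree need not always be enumerated. In games without chance, such as Kriegspiel with a move limit, the profile determines the node. The referee can then encode information sets as histories of observations and actions, and recover the node by replaying the original rules. Each round then takes time polynomial in $k$, the length of these histories and the cost of the replay.

\section{Conclusion}\label{Sec:Conclusion}

With simultaneous private messages, the rules of a finite timeable multiplayer game of perfect recall can forget almost everything between rounds, without changing its Nash equilibrium outcomes. For two players and bounded payoffs, the worst-case memory of a faithful description is $\Theta(\log^*n)$ bits. One bit suffices if slowly growing, unobserved side payments are allowed. For GGP, this means that a small hidden state does not by itself make a game strategically simple.

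Several questions remain. Our lower bound concerns two players, and we do not know whether it extends to three or more. For one hidden bit and two players, the stakes required lie between $\Omega(\sqrt{\log^*n})$ and $(\log^*n)^{O(\log^*n)}$. We have not treated refinements of Nash equilibrium. Finally, it would be interesting to determine the memory needed when the rules can read only one player's message at a time.

\end{document}
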